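# An Inertial Halpern–Tseng Method in Banach Spaces: Counterexamples, Corrections and a Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Maluleka, Ugwunnadi, Aphane, Abass and Khan state a strong convergence theorem for an inertial Halpern–Tseng method in $p$-uniformly convex, uniformly smooth Banach spaces. The method seeks a fixed point of a Bregman strongly nonexpansive mapping that solves a variational inequality for a pseudomonotone, Lipschitz, weakly sequentially continuous operator. We show that the theorem is false, already on the real line, so it cannot be proved as stated. We then give one short proof of several corrected versions. With no additional hypothesis, convergence holds for every $p\ge2$ if the Tseng step is replaced by a projection–contraction step that uses the exact feasible set. The unchanged method converges whenever its iterates satisfy a descent inequality. For $p=2$ we verify this inequality in two situations. In the first, the step parameter is below a sharp threshold, and either the constraints are affine or the operator vanishes at the target solution. In the second, the constraints have Lipschitz derivatives and a Slater point, and the steps are small.

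**Keywords:** variational inequality; pseudomonotone operator; Bregman strongly nonexpansive mapping; Halpern iteration; counterexample

## 1. Introduction

Consider a real Banach space $E$, a nonempty closed convex set $C\subset E$ and an operator $F:E\to E^*$. The variational inequality problem asks for $x\in C$ with

$$\langle Fx,v-x\rangle\ge0\qquad\forall v\in C. \tag{1}$$

Its solution set is denoted by $VI(C,F)$.

For monotone Lipschitz operators in Hilbert space, the extragradient method of Korpelevich [2] uses two projections per iteration. Tseng's method [3] needs only one:

$$z_n=P_C(u_n-\lambda Fu_n),\qquad u_{n+1}=z_n-\lambda(Fz_n-Fu_n). \tag{2}$$

Boţ, Csetnek and Vuong [4] analysed (2) for pseudomonotone operators. Shehu [5] treated monotone operators in 2-uniformly convex spaces, including a Halpern variant; see also [6]. Jolaoso and Dong [7] studied a related method in which $C$ is replaced by an outer approximation. General convergence theorems for Halpern iterations with Bregman distances are given in [8,9].

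Maluleka et al. [1] combine these ideas with Polyak's inertia [10] in Algorithm 1 below. Their Theorem 1 asserts strong convergence in every $p$-uniformly convex, uniformly smooth space.

**Question 1.** Is this assertion true, and how little is needed for a correct proof?

The assertion is false. Two steps in the proof of [1, Lemma 8] fail.

- After its formula (32), the variational inequality is tested at $z_n$. This point lies in an outer approximation of $C$, but need not lie in $C$.
- In its formula (33), $\|z_n-u_n\|^q$, where $q=p/(p-1)$, is bounded by $\Delta_p(z_n,u_n)$. The exponent is wrong for $p>2$, and a constant is lost for $p=2$.

Section 4 shows that each defect can destroy convergence. We therefore prove corrected statements. Theorem 1 obtains the conclusion of [1], for every $p\ge2$, from a single descent inequality. That inequality always holds for a modified method, Algorithm 2. It holds for the original method when $p=2$, under the restrictions in Theorem 1(b) or Corollary 1.

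The proof in [1] uses a smoothness inequality in $E^*$, an auxiliary functional $V_p$, an auxiliary sequence of iterates, a diagonal selection, and the subsequence lemma of [11]. We need none of these. An exact identity for the Halpern step gives one recursion, from which both boundedness and convergence follow.

Several ingredients are borrowed. Comparing distances to the anchor follows Saejung's treatment of CAT(0) spaces [12]. Absorbing a residual into the coefficient in Xu's lemma [13] is a known device from the literature on split feasibility problems. Lemma 4 shortens an argument of [4], and the estimate for the Tseng step is of the kind used in [5]. Algorithm 2 adapts the projection–contraction idea [14,15].

## 2. Preliminaries

Throughout, $p\ge2$, and $E$ is $p$-uniformly convex and uniformly smooth, hence reflexive. Let $J$ and $J_2$ be the derivatives of $\frac1p\|\cdot\|^p$ and $\frac12\|\cdot\|^2$, and put

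$$\Delta(x,y)=\tfrac1p\|x\|^p-\tfrac1p\|y\|^p-\langle Jy,x-y\rangle .$$

We use the following standard facts [16,17]. The map $J:E\to E^*$ is bijective and uniformly continuous on bounded sets, and $\|Jx\|=\|x\|^{p-1}$. The map $J_2$ is odd, and $\langle J_2x,x\rangle=\|x\|^2=\|J_2x\|^2$. There is a constant $\pi_p>0$ with

$$\pi_p\|x-y\|^p\le\Delta(x,y). \tag{3}$$

Expanding the definition gives the three-point identity

$$\Delta(x,y)+\Delta(y,v)-\Delta(x,v)=\langle Jy-Jv,y-x\rangle. \tag{4}$$

Taking $v=x$ yields

$$2\pi_p\|x-y\|^p\le\Delta(x,y)+\Delta(y,x)=\langle Jx-Jy,x-y\rangle. \tag{5}$$

For a nonempty closed convex set $K$, the Bregman projection $z=\Pi_Ky$ is the unique minimizer of $\Delta(\cdot,y)$ on $K$. The optimality condition and (4) give

$$\langle Jz-Jy,v-z\rangle\ge0,\qquad \Delta(v,z)+\Delta(z,y)\le\Delta(v,y)\qquad\forall v\in K. \tag{6}$$

The operator $F$ is *pseudomonotone* if $\langle Fx,v-x\rangle\ge0$ implies $\langle Fv,v-x\rangle\ge0$. If $F$ is also continuous, then for $x\in C$ we have Minty's equivalence

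$$x\in VI(C,F)\iff\langle Fv,v-x\rangle\ge0\quad\forall v\in C. \tag{7}$$

For the reverse implication, test at $x+t(v-x)$, divide by $t$, and let $t\downarrow0$.

For $T:E\to E$, let $\widehat{\operatorname{Fix}}(T)$ be the set of weak limits of sequences $y_n$ with $y_n-Ty_n\to0$. We call $T$ *Bregman strongly nonexpansive* if this set is nonempty and each of its points $v$ satisfies:

- $\Delta(v,Ty)\le\Delta(v,y)$ for all $y\in E$;
- if $\{y_n\}$ is bounded and $\Delta(v,y_n)-\Delta(v,Ty_n)\to0$, then $\Delta(Ty_n,y_n)\to0$.

Taking $y=v$ in the first property shows that

$$\widehat{\operatorname{Fix}}(T)=\operatorname{Fix}(T)=\{v:\Delta(v,Ty)\le\Delta(v,y)\ \ \forall y\in E\}.$$

Each inequality on the right is affine in $v$, so this set is closed and convex. By (7), so is $VI(C,F)$.

The first lemma is the familiar identity for Bregman means (cf. [18]).

**Lemma 1.** *If $Ja=\sum_it_iJy_i$ is a finite convex combination, then for every $x\in E$,*

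$$\Delta(x,a)=\sum_it_i\big[\Delta(x,y_i)-\Delta(a,y_i)\big].$$

**Proof.** By (4), $\Delta(x,a)+\Delta(a,y_i)-\Delta(x,y_i)=\langle Ja-Jy_i,a-x\rangle$. The weighted sum of the right sides is zero. □

**Lemma 2** ([13])**.** *Let $s_n\ge0$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $\limsup b_n\le0$. If $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nb_n$ for large $n$, then $s_n\to0$.*

**Proof.** For each $\gamma>0$, eventually $(s_{n+1}-\gamma)^+\le(1-\alpha_n)(s_n-\gamma)^+$. Hence $(s_n-\gamma)^+\to0$. □

## 3. Main Result

**Assumption 1.**

- **(L1)** $C=\{v:g_i(v)\le0,\ i=1,\dots,m\}$, where each $g_i:E\to\mathbb R$ is convex and Gâteaux differentiable, and $g_i'$ is bounded on bounded sets.
- **(L2)** $F:E\to E^*$ is pseudomonotone and $L$-Lipschitz.
- **(L3)** $y_n\rightharpoonup y$ implies $Fy_n\rightharpoonup Fy$.
- **(L4)** $\varrho_n,\eta_n,\sigma_n\in(0,1)$ have sum $1$, with $\varrho_n\to0$, $\sum\varrho_n=\infty$ and $\liminf\sigma_n>0$. Also $0<\mu_n=o(\varrho_n)$, $\delta_n\ge0$ and $\sum\delta_n<\infty$.
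- **(L5)** $T:E\to E$ is Bregman strongly nonexpansive, and $\Psi:=VI(C,F)\cap\operatorname{Fix}(T)\neq\emptyset$.

**Algorithm 1** (the method of [1])**.** Choose $u,a_0,a_1\in E$, $\lambda_1>0$ and $\varepsilon\in(0,1)$. For $n\ge1$:

**Step 1.** Choose $\theta_n\ge0$ with $\theta_n\|Ja_n-Ja_{n-1}\|\le\mu_n$, and define $u_n$ by

$$Ju_n=Ja_n+\theta_n(Ja_n-Ja_{n-1}).$$

**Step 2.** With $C_n=\{v:g_i(u_n)+\langle g_i'(u_n),v-u_n\rangle\le0,\ i=1,\dots,m\}$, set

$$z_n=\Pi_{C_n}J^{-1}(Ju_n-\lambda_nFu_n),\qquad Jw_n=Jz_n-\lambda_n(Fz_n-Fu_n).$$

**Step 3.** Reading the quotient as $+\infty$ when $Fz_n=Fu_n$, set

$$Ja_{n+1}=\varrho_nJu+\eta_nJw_n+\sigma_nJTw_n,\qquad
\lambda_{n+1}=\min\Big\{\lambda_n+\delta_n,\ \frac{\varepsilon\|z_n-u_n\|}{\|Fz_n-Fu_n\|}\Big\}.$$

**Algorithm 2** (the modified method)**.** Keep Steps 1 and 3, and replace Step 2 by

$$z_n=\operatorname*{argmin}_{v\in C}\Big\{\lambda_n\langle Fu_n,v\rangle+\tfrac12\|v-u_n\|^2\Big\},\qquad
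h_n=J_2(u_n-z_n)+\lambda_n(Fz_n-Fu_n),$$

$$w_n=\Pi_{H_n}u_n,\qquad H_n=\{v:\langle h_n,v-z_n\rangle\le0\}.$$

**Remark 1.** Assumption 1 makes explicit what [1] uses: $F$ is evaluated outside $C$, and the $g_i$ are convex with Lipschitz derivatives. The condition $\varrho_n\in(a,b)$ printed there conflicts with $\varrho_n\to0$ if $a>0$, and presumably concerns $\eta_n$. We do not need it, nor the further upper bounds imposed there on $\theta_n$ and $\mu_n$. As in [1], we consider infinite runs.

**Remark 2.** Convexity gives $C\subset C_n$, with equality when the $g_i$ are affine. Our proofs also allow the choice $C_n:=C$ in Algorithm 1. In a Hilbert space with $p=2$ and this choice, both algorithms produce the same $z_n$ from $u_n$ and $\lambda_n$. Tseng's point is then $u_n-h_n$, and Algorithm 2 changes only the length of this step.

Write $\bar x=\Pi_\Psi u$. Theorem 1 of [1] asserts that Algorithm 1 always gives $a_n\to\bar x$.

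In both algorithms, the optimality condition for $z_n$ gives

$$\langle\lambda_nFu_n+e_n,v-z_n\rangle\ge0\qquad\forall v\in C, \tag{8}$$

where $e_n=Jz_n-Ju_n$ in Algorithm 1 and $e_n=J_2(z_n-u_n)$ in Algorithm 2.

**Lemma 3** (cf. [19])**.** *The steps $\lambda_n$ converge to a positive limit. With $\varepsilon_n:=\varepsilon\lambda_n/\lambda_{n+1}\to\varepsilon$, we have*

$$\lambda_n\|Fz_n-Fu_n\|\le\varepsilon_n\|z_n-u_n\|.$$

**Proof.** By induction, $\lambda_n\ge\min\{\lambda_1,\varepsilon/L\}$. The sequence $\lambda_n-\sum_{k<n}\delta_k$ is nonincreasing and bounded below, so $\lambda_n$ converges. The inequality follows from Step 3. □

**Lemma 4.** *For either algorithm, suppose that $u_n\rightharpoonup y$ and $z_n-u_n\to0$ along a subsequence. Then $w_n-u_n\to0$ along it, and $y\in VI(C,F)$.*

**Proof.** All limits are taken along the subsequence. In Algorithm 1, $Jw_n-Jz_n\to0$, so $w_n-z_n\to0$ by (5). In Algorithm 2, $z_n\in H_n$, so $\Delta(w_n,u_n)\le\Delta(z_n,u_n)\to0$. This proves the first claim.

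If all $z_n$ lie in $C$, then $y\in C$. Otherwise, $z_n\in C_n$ gives $g_i(u_n)\le\|g_i'(u_n)\|\,\|z_n-u_n\|\to0$, and $y\in C$ by weak lower semicontinuity.

We may assume $Fy\ne0$. Fix $v\in C$ and any $d\in E$ with $\langle Fy,d\rangle>0$. Since $e_n\to0$, (8) gives $\liminf\langle Fu_n,v-u_n\rangle\ge0$. By (L3), it follows that $\langle Fu_n,v+d-u_n\rangle>0$ for large $n$. Apply pseudomonotonicity and pass to the limit:

$$\langle F(v+d),v+d-y\rangle\ge0 .$$

Replace $d$ by $td$, let $t\downarrow0$, and use (7). □

The descent inequality that we need is the following: for some $c>0$ and all large $n$,

$$\Delta(\bar x,w_n)\le\Delta(\bar x,u_n)-c\|z_n-u_n\|^p. \tag{D}$$

This is what formula (33) of [1] was meant to supply.

**Lemma 5.** *Inequality (D) holds in each of these cases:*

*(a) for Algorithm 2;*

*(b) for Algorithm 1, if $p=2$, $\varepsilon<2\pi_2$, and either $C_n=C$ for all $n$ or $F\bar x=0$.*

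**Proof.** In both cases $z_n\in C$ or $F\bar x=0$. Thus $\langle F\bar x,z_n-\bar x\rangle\ge0$, and pseudomonotonicity gives

$$\langle Fz_n,\bar x-z_n\rangle\le0. \tag{9}$$

(a) By (8) and (9), $\bar x\in H_n$. Hence (6) and (3) give

$$\Delta(\bar x,w_n)\le\Delta(\bar x,u_n)-\pi_p\|w_n-u_n\|^p.$$

By Lemma 3 and $w_n\in H_n$,

$$(1-\varepsilon_n)\|u_n-z_n\|^2\le\langle h_n,u_n-z_n\rangle\le\langle h_n,u_n-w_n\rangle\le(1+\varepsilon_n)\|u_n-z_n\|\,\|u_n-w_n\|.$$

Since $\varepsilon_n\to\varepsilon<1$, (D) follows.

(b) Subtracting two instances of (4) gives

$$\Delta(\bar x,w_n)-\Delta(\bar x,u_n)=\Delta(z_n,w_n)-\Delta(z_n,u_n)+\langle Jw_n-Ju_n,z_n-\bar x\rangle.$$

Here $Jw_n-Ju_n=(\lambda_nFu_n+e_n)-\lambda_nFz_n$. By (8), the last term is therefore at most $\lambda_n\langle Fz_n,\bar x-z_n\rangle$. By (5) and (3),

$$\Delta(z_n,w_n)\le\|Jz_n-Jw_n\|\,\|z_n-w_n\|-\pi_2\|z_n-w_n\|^2\le\frac{\|Jz_n-Jw_n\|^2}{4\pi_2}.$$

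So, using only $p=2$, we obtain

$$\Delta(\bar x,w_n)\le\Delta(\bar x,u_n)-\pi_2\|z_n-u_n\|^2+\frac{\lambda_n^2\|Fz_n-Fu_n\|^2}{4\pi_2}+\lambda_n\langle Fz_n,\bar x-z_n\rangle. \tag{10}$$

Now apply (9) and Lemma 3, noting that $\varepsilon^2/(4\pi_2)<\pi_2$. □

**Theorem 1.** *Let Assumption 1 hold, and let $\{a_n\}$ be generated by either algorithm. If (D) holds, then $a_n$ converges strongly to $\bar x=\Pi_\Psi u$. In particular, $a_n\to\bar x$:*

*(a) for Algorithm 2, for every $p\ge2$ and with no further condition;*

*(b) for Algorithm 1, if $p=2$, $\varepsilon<2\pi_2$, and either $C_n=C$ for all $n$ or $F\bar x=0$.*

**Proof.** Put $s_n=\Delta(\bar x,a_n)$. Let $n$ be so large that $\mu_n\le\pi_p\varrho_n/2$ and (D) holds. By (4), (3) and the inequality $t\le1+t^p$,

$$\Delta(\bar x,u_n)\le s_n+\mu_n\|u_n-\bar x\|\le s_n+\mu_n+\tfrac{\varrho_n}2\Delta(\bar x,u_n).$$

Since $1-\varrho_n\le(1-\varrho_n/2)^2$, this yields

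$$\Delta(\bar x,u_n)\le2(s_n+\mu_n),\qquad(1-\varrho_n)\Delta(\bar x,u_n)\le(1-\tfrac{\varrho_n}2)s_n+\mu_n. \tag{11}$$

Apply Lemma 1 to Step 3 and discard the term $-\eta_n\Delta(a_{n+1},w_n)$. Then (D) and (11) give

$$s_{n+1}\le(1-\tfrac{\varrho_n}2)s_n+\varrho_nb_n,\qquad b_n:=\Delta(\bar x,u)-\Delta(a_{n+1},u)+\frac{\mu_n-r_n}{\varrho_n}, \tag{12}$$

where $r_n$ is the following sum of three nonnegative terms:

$$r_n=(1-\varrho_n)c\|z_n-u_n\|^p+\sigma_n\big[\Delta(\bar x,w_n)-\Delta(\bar x,Tw_n)\big]+\sigma_n\Delta(a_{n+1},Tw_n).$$

We have $b_n\le B:=\Delta(\bar x,u)+\pi_p/2$, so $s_{n+1}\le\max\{s_n,2B\}$. Thus $\{s_n\}$ is bounded. By (11), (D) and (3), so are $\{u_n\}$ and $\{w_n\}$.

By Lemma 2 and (3), it remains to show that $\limsup b_n\le0$. Suppose instead that $b_n\ge\gamma>0$ along a subsequence, on which we may assume $u_n\rightharpoonup y$. Along it,

$$r_n\le\varrho_n\Delta(\bar x,u)+\mu_n\to0 .$$

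The three terms of $r_n$ give, in order,

$$z_n-u_n\to0,\qquad Tw_n-w_n\to0,\qquad a_{n+1}-Tw_n\to0,$$

where the second limit uses the strong nonexpansiveness of $T$. By Lemma 4, $y\in VI(C,F)$ and $w_n\rightharpoonup y$. Hence $y\in\widehat{\operatorname{Fix}}(T)=\operatorname{Fix}(T)$ and $a_{n+1}\rightharpoonup y$.

Thus $y\in\Psi$. Now $\bar x$ minimizes the weakly lower semicontinuous function $\Delta(\cdot,u)$ on $\Psi$, and $\mu_n/\varrho_n\to0$. Therefore

$$\Delta(\bar x,u)\le\Delta(y,u)\le\liminf\Delta(a_{n+1},u)\le\Delta(\bar x,u)-\gamma,$$

a contradiction. Cases (a) and (b) follow from Lemma 5. □

The same recursion handles Algorithm 1 with nonlinear constraints.

**Corollary 1.** *Let Assumption 1 hold with $p=2$. Suppose that the $g_i'$ are Lipschitz and that some $v_0$ satisfies $g_i(v_0)<0$ for all $i$. Then there is $\Lambda>0$ such that Algorithm 1 gives $a_n\to\bar x$ whenever $\lambda_1+\sum\delta_n\le\Lambda$. The number $\Lambda$ depends only on the problem data, on $u,a_0,a_1$, and on $\{\varrho_n\},\{\mu_n\}$.*

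**Proof.** We choose $\Lambda\le1$ below, and note that $\lambda_n\le\Lambda$ for all $n$. By (5) and (8) with $v=\bar x$,

$$2\pi_2\|z_n-\bar x\|\le\|Ju_n-\lambda_nFu_n-J\bar x\|.$$

Hence a bound on $u_n$ gives bounds on $z_n,w_n,Tw_n,a_{n+1}$ and $u_{n+1}$ that do not depend on the steps. Fix $n_0$ with $\mu_n\le\pi_2\varrho_n/2$ for $n\ge n_0$. Then $s_{n_0}\le S$ for some constant $S\ge2B$ independent of the steps.

Suppose $n\ge n_0$ and $s_n\le S$. Estimate (11) does not use (D). It shows that $z_n$ lies in a ball $U\ni v_0$ independent of $n$ and of the steps.

Let $g_i(v_0)\le-\beta<0$ for all $i$, and let $M$ be a common Lipschitz constant of the $g_i'$. Since $z_n\in C_n$, we have $g_i(z_n)\le\tau:=\frac M2\|z_n-u_n\|^2$. By convexity,

$$y:=\frac{\beta z_n+\tau v_0}{\beta+\tau}\in C\cap U,\qquad\|y-z_n\|\le\frac\tau\beta\operatorname{diam}U.$$

The function $v\mapsto\langle Fv,\bar x-v\rangle$ is Lipschitz on $U$, and it is nonpositive at $y$ by (7). Therefore

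$$\langle Fz_n,\bar x-z_n\rangle\le K\|z_n-u_n\|^2,$$

with $K$ independent of $n$ and of the steps.

Choose $\Lambda$ so that $\Lambda^2L^2/(4\pi_2)+\Lambda K\le\pi_2/2$. Then (10) gives (D) at index $n$ with $c=\pi_2/2$, and (12) gives $s_{n+1}\le S$. By induction, (D) holds for all $n\ge n_0$, and Theorem 1 applies. □

## 4. Counterexamples

Every example below concerns Algorithm 1, with $T=I$, a monotone affine operator $F$, and convex constraints with Lipschitz derivatives. We may take $\eta_n=\sigma_n$, with $\mu_n$ and the bound on $\theta_n$ as small as [1] requires. In each example $z_n\ne u_n$ for all $n$, so the stopping tests of [1] are never met.

**Example 1** (no Slater point)**.** Take $E=\mathbb R$, $p=2$, $F\equiv1$, $g(v)=\min\{v,0\}^2$ and $u=1$. Then $C=[0,\infty)$ and $\bar x=0$. Since $F$ is constant, $w_n=z_n$ and $\lambda_n\ge\lambda_1$.

If $u_n\ge0$, then $C_n=\mathbb R$ and $z_n=u_n-\lambda_n$. If $u_n<0$, then $C_n=[u_n/2,\infty)$ and $z_n=u_n/2$.

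Suppose $a_n\to0$. Then $u_n\to0$ and $z_n\to0$, which forces $u_n<0$ for large $n$. For such $n$,

$$a_{n+1}=\varrho_n+(1-\varrho_n)\frac{u_n}2\ge\varrho_n+u_n\ge a_n+\varrho_n-\mu_n.$$

Summing gives $a_n\to\infty$, a contradiction. So [1, Theorem 1] fails here for all starting points and all admissible parameters.

The next two examples share one computation. Take $g\equiv-1$, so that $C_n=C=E$, and take $\theta_n=0$. Suppose that, for some nonzero $e\in E^*$,

$$FJ^{-1}(Ju+te)=\varphi(t)e\qquad\forall t\in\mathbb R,$$

where $\varphi$ is odd and strictly increasing. Then $Fu=0$, so $\bar x=u$. If $Ja_1=Ju+t_1e$ with $t_1>0$, then $Ja_n=Ju+t_ne$, where

$$\zeta_n=t_n-\lambda_n\varphi(t_n),\qquad t_{n+1}=(1-\varrho_n)\big(t_n-\lambda_n\varphi(\zeta_n)\big).$$

Every $t_n$ is positive. Indeed, if $t_n>0$, the last factor is at least $t_n$ when $\zeta_n\le0$, and it exceeds $\zeta_n$ when $\zeta_n>0$.

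We claim that $a_n\not\to\bar x$ if

$$\Big(\lim_n\lambda_n\Big)\liminf_{t\downarrow0}\frac{\varphi(t)}t>1. \tag{13}$$

Under (13), there is $k>1$ with $\lambda_n\varphi(t)\ge kt$ for small $t>0$ and large $n$. If $t_n\to0$, then eventually $\zeta_n\le-(k-1)t_n$, and so

$$t_{n+1}\ge(1-\varrho_n)\big(1+k(k-1)\big)t_n>t_n.$$

This is impossible for a positive sequence tending to zero, which proves the claim.

**Example 2** (any $p>2$)**.** Take $E=\ell_p$ and $u=0$. Let $e$ be the first coordinate functional, and put $Fv=\langle e,v\rangle e$. Then $\varphi(t)=\operatorname{sgn}(t)|t|^{1/(p-1)}$, so $\varphi(t)/t\to\infty$ as $t\downarrow0$. By Lemma 3, (13) holds for every choice of $\lambda_1$, $\varepsilon$ and $\delta_n$. Thus $p=2$ cannot be dropped from Theorem 1(b) or Corollary 1.

**Example 3** ($p=2$ and $\varepsilon>2\pi_2$)**.** Take $E=(\mathbb R^2,\|\cdot\|_r)$ with $1<r<2$, and put $r'=r/(r-1)$. Here (3) holds with $2\pi_2=r-1$ [20], and

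$$J^{-1}\xi=\|\xi\|_{r'}^{2-r'}\big(|\xi_1|^{r'-2}\xi_1,\ |\xi_2|^{r'-2}\xi_2\big).$$

Let $Ju=(1,1)$, $e=(1,-1)$ and $Fv=\langle e,v\rangle e$, so that $L=2^{2/r'}$. The function $\varphi(t)=\langle e,J^{-1}(1+t,1-t)\rangle$ is odd by symmetry and strictly increasing by (5). Differentiation gives

$$\varphi'(0)=2^{2/r'}(r'-1)=\frac{L}{r-1}.$$

With $\lambda_1=\varepsilon/L$ we have $\lambda_n\ge\varepsilon/L$, so (13) holds whenever $r-1<\varepsilon<1$. Thus the threshold $2\pi_2$ in Theorem 1(b) cannot be increased in general.

**Example 4** (a Slater point, but large steps)**.** In the Euclidean plane with $p=2$, take $g(v)=v_1^2-v_2$, $F\equiv(0,1)$, $u=0$, $\theta_n=\delta_n=0$, $\lambda_1=2$ and $a_1=(1,0)$. Then $\bar x=0$ and $\lambda_n\equiv2$. Writing $a_n=(x_n,y_n)$, the formula for projection onto a half-plane gives

$$x_{n+1}=(1-\varrho_n)(1-2\tau_n)x_n,\qquad\tau_n=\frac{(x_n^2-y_n+2)^+}{1+4x_n^2}.$$

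We have $\tau_n=\frac12$ only on the parabola $2x^2+2y=3$, which does not contain $a_1$. At most two values of $\varrho_n$ put $a_{n+1}=(1-\varrho_n)z_n$ on this parabola. Choose $\varrho_n\in(\frac1{n+2},\frac1{n+1})$ successively, avoiding those values. Then $x_n\ne0$ for all $n$.

If $a_n\to0$, then $\tau_n\to2$ and $|x_{n+1}/x_n|\to3$, a contradiction. Thus the bound on the steps in Corollary 1 cannot be dropped.

## 5. Conclusions

Theorem 1 of [1] does not hold as stated. Its conclusion follows from the descent inequality (D) through the single recursion (12). Algorithm 2 satisfies (D) in the full setting of [1], at the price of a minimization over $C$ itself in each iteration. The original algorithm satisfies (D) for $p=2$ under the restrictions of Theorem 1(b) or Corollary 1. For $p>2$ it can fail even for an unconstrained problem with a monotone linear operator.
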